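\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bX}{\boldsymbol X}

\begin{document}

\title{A Short Proof and a Sharp Correction of the Error Bound for
Random Access over Compound Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random access receiver that knows neither the rates nor the channel must
decide whether to decode or to report a collision. For finite families of
discrete memoryless channels, Wang and Luo stated a finite-length bound on
the error probability of such a receiver. This paper gives a short proof of
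that bound, with the same exponents and one necessary correction: a maximum
over the $J$ rate and channel pairs outside the operation region becomes a
sum. The printed bound, in its non-vacuous reading, follows when $J\le1$.
For every $J\ge2$ we give a system in which no decoder meets it, and we show
that $J$ is the smallest factor that repairs it. The error exponent of Wang
and Luo is unaffected. The proof uses a threshold with only two possible
values, which removes the threshold optimization of earlier arguments.
\end{abstract}

\begin{IEEEkeywords}
collision detection, compound channel, error exponent, finite codeword
length, random access
\end{IEEEkeywords}

\section{Introduction}

The transmitters of a random access system pick their rates separately, and
some of their joint choices cannot be decoded. The receiver therefore fixes
an operation region in advance. Inside the region it must recover the
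messages. Outside it, the receiver may report a collision, and its task is
to avoid delivering a wrong message.

This model was introduced in \cite{LE}, where the asymptotically achievable
rates were studied. Finite-length error bounds for a known channel were
given in \cite{WL1}. In \cite{WL2}, Wang and Luo let the channel be an
unknown member of a known family. Their main result,
\cite[Theorem~1]{WL2}, bounds the error probability by two kinds of terms.
The first kind comes from maximum likelihood decoding. The second comes from
a threshold test, and it accounts for most of the proof. The two errors of
the test are bounded separately with three auxiliary parameters, the
threshold is obtained from an equation that balances the two bounds, and a
nonlinear change of variables then produces the exponent.

Later work replaced the worst-case error probability by a weighted average
\cite{Luo}. For that criterion, Tang, Heydaryan and Luo
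\cite[Theorem~4]{THL} used a separate test for each pair of rate and channel
outside the region, and obtained a sum over these pairs. Their bound is the
closest to ours, and our decoder has the same architecture as theirs.
Mirhosseini and Luo \cite{ML} used this architecture to derive bounds of
random-coding union type for two users. In both papers the thresholds are
first left free and are then determined in the course of the error analysis.

Our purpose is to prove the theorem of \cite{WL2} more simply. We cannot
prove it exactly as printed, because in its only non-vacuous reading it is
false. Theorem~\ref{thm:main} proves it with one maximum replaced by a sum,
and with another maximum removed. The exponents and the generality are
unchanged. Theorem~\ref{thm:sharp} shows that the replacement is necessary
and that the resulting constant is the best possible. We have not found this
failure recorded in the literature.

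The simplification lies in the threshold. Suppose that there are $m$
competing codewords, and that an excluded rate and channel pair gives the
output probability $Q$. We use either the threshold $mQ$ or the threshold
$0$. The two errors of the test then add up to at most a minimum of minima,
and the exponent follows by bounding each minimum by a geometric mean. No
equation is solved, and the decoder contains no auxiliary parameter. The
threshold $mQ$ and the identity for its total error are borrowed from the
dependence testing bound of Polyanskiy, Poor and Verd\'u \cite{PPV}. What we
add is the comparison with the threshold $0$ at each output, and the
observation that this yields exactly the exponent of \cite{WL2}. The maximum
likelihood term is handled by Gallager's argument \cite{Gal}, in the
random-coding union form of \cite{PPV}. All of these steps are proved below.

\section{Random Multiple Access over a Compound Channel}
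\label{sec:main}

There are $K$ users, finite input and output alphabets, and a finite list of
memoryless channels $P(y|\bx)$, where $\bx=(x_1,\dots,x_K)$. Two entries of
the list may be equal. One channel is in force for a block of $N$ symbols.
Each user has a finite set of nonnegative rates. For each rate $r$ in this
set, the user has $\lfloor e^{Nr}\rfloor$ codewords with symbols drawn from
a distribution $P_{X|r}$. All symbols of all codewords are independent. The
receiver knows the codebooks, and all probabilities are averaged over them.

A \emph{state} $g=(\br,P)$ consists of a rate vector and an entry of the
channel list. The operation region $\cR$ is any set of states, and the $J$
states outside it are called \emph{excluded}. The receiver outputs either a
pair $(\hat\bw,\hat\br)$ of message and rate vectors or a collision. Suppose
that $\bw$ is sent in state $g=(\br,P)$. For $g\in\cR$, the decoding error
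probability $P_e(\bw,g)$ is the probability that the output is not
$(\bw,\br)$. For $g\notin\cR$, the collision miss detection probability
$\bar P_c(\bw,g)$ is the probability that the output is neither $(\bw,\br)$
nor a collision. The system error probability $P_{es}$ is the largest of all
these probabilities.

Throughout, $S$ ranges over the \emph{proper} subsets of $\{1,\dots,K\}$,
including the empty set, and $\bar S$ is its complement. Let $\cR_S(g)$ be
the set of states in $\cR$ that give the users in $S$ the same rates as $g$
does. Let $\cC_S(g)$ be the set of excluded states with this property. For
$g=(\br,P)$ put
\begin{align*}
R_g&=\sum_{k\notin S}r_k,\qquad
A_g(t)=\sum_{\bx_{\bar S}}\prod_{k\notin S}P_{X|r_k}(x_k)\,P(y|\bx)^t,\\
\langle f\rangle&=\sum_y\sum_{\bx_S}\prod_{k\in S}P_{X|r_k}(x_k)\,f(\bx_S,y).
\end{align*}
The dependence on $S$ is suppressed, and $A_g(t)$ is a function of
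$(\bx_S,y)$. Terms with $P(y|\bx)=0$ are omitted from $A_g(t)$; the
convention $0^0=1$ would only weaken our upper bounds. For states that agree
on $\br_S$, the exponents of \cite{WL2} are
\begin{align}
E_m(S,g,\tilde g)&=\sup_{0<\rho\le1,\ 0<s\le1}
\Big\{-\rho R_{\tilde g}
-\log\big\langle A_g(1-s)\,A_{\tilde g}(s/\rho)^{\rho}\big\rangle\Big\},
\label{eq:Em}\\
E_i(S,g,g')&=\sup_{\rho,s>0,\ s+\rho\le1}
\Big\{-\rho R_g
-\log\big\langle A_g\big(\tfrac{s}{s+\rho}\big)^{s+\rho}A_{g'}(1)^{1-s}
\big\rangle\Big\}.
\label{eq:Ei}
\end{align}
Our main result is the following.

\begin{theorem}\label{thm:main}
For the system above, with any $N\ge1$ and any $\cR$, there is a decoder
such that, for all messages, all $g\in\cR$ and all $g'\notin\cR$,
\begin{align}
P_e(\bw,g)&\le\sum_S\Bigg[\sum_{\tilde g\in\cR_S(g)}e^{-NE_m(S,g,\tilde g)}
+\sum_{h\in\cC_S(g)}e^{-NE_i(S,g,h)}\Bigg],\label{eq:Pe}\\
\bar P_c(\bw,g')&\le\sum_S\sum_{h\in\cR_S(g')}e^{-NE_i(S,h,g')}.
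\label{eq:Pc}
\end{align}
\end{theorem}

Appendix~\ref{app:main} contains the proof. It does not need the assumption
in \cite{WL2} that the rates in $\cR$ satisfy the mutual information
constraints.

In our notation, \cite[Theorem~1]{WL2} asserts that some decoder has
$P_{es}\le B_0$, where
\begin{equation}\label{eq:B0}
\begin{split}
B_0=\max\Bigg\{&\max_{g\in\cR}\sum_S\Bigg[
\sum_{\tilde g\in\cR_S(g)}e^{-NE_m(S,g,\tilde g)}
+\max_{h\in\cC_S(g)}e^{-NE_i(S,g,h)}\Bigg],\\
&\max_{g'\notin\cR}\sum_S\sum_{h\in\cR_S(g')}\,
\max_{h'\in\cC_S(g')}e^{-NE_i(S,h,h')}\Bigg\}
\end{split}
\end{equation}
and an empty maximum is zero.\footnote{One could also read
``$S\subset\{1,\dots,K\}$'' in \cite{WL2} as allowing the full set. For that
set $E_m(S,g,g)=0$, so $B_0\ge1$ whenever $\cR$ is nonempty. The assertion
is then true but vacuous.}

\begin{corollary}\label{cor:printed}
The decoder of Theorem~\ref{thm:main} satisfies
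$P_{es}\le\max\{1,J\}\,B_0$. Its collision miss detection probabilities are
bounded by the second line of \eqref{eq:B0} with no extra factor. Moreover,
\[
\liminf_{N\to\infty}-\frac1N\log P_{es}\ge
\min_S\min_{g\in\cR}\min\Big\{\min_{\tilde g\in\cR_S(g)}E_m(S,g,\tilde g),\
\min_{h\in\cC_S(g)}E_i(S,g,h)\Big\}.
\]
\end{corollary}

\begin{IEEEproof}
The first two claims hold because $|\cC_S(g)|\le J$ and $g'\in\cC_S(g')$.
The third holds because the number of terms in \eqref{eq:Pe} and
\eqref{eq:Pc} does not depend on $N$.
\end{IEEEproof}

Thus the printed theorem is true for $J\le1$, and the error exponent bound
\cite[Corollary~1]{WL2} is true for all $J$. The next theorem shows that the
factor $J$ cannot be reduced.

\begin{theorem}\label{thm:sharp}
Let $J\ge2$ and $\varepsilon=1/(8J^2)$. There is a single-user system with
$J$ excluded states and one state in $\cR$, whose rate is below its mutual
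information, with the following property. For every $N\ge1$, the least
system error probability $P_{es}^*$ over all decoders satisfies
\[
\frac{J\varepsilon^N}{1+J^{1-N}}\le P_{es}^*\le(J+2^{-N})\varepsilon^N,
\qquad\text{whereas}\qquad B_0\le(1+2^{-N})\varepsilon^N.
\]
In particular, $P_{es}^*>B_0$ for all $N\ge2$, and $P_{es}^*/B_0\to J$ as
$N\to\infty$.
\end{theorem}

The system is constructed in Appendix~\ref{app:sharp}. It also locates the
gap in \cite{WL2}. In Step~IV of the proof there, the threshold is tuned to
a worst excluded state, while that state is defined as the maximizer of an
expression containing the threshold. In our example the excluded channels
have disjoint outputs. A threshold tuned to one of them gives no protection
against the others.

We next allow an infinite family of channels, divided into finitely many
classes as in \cite[Theorem~2]{WL2}. A state is now a pair $g=(\br,\cF)$,
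where $\cF$ is a class, and $\cR$ is a set of such pairs. Let
$P^{\cF}_{\max}$ and $P^{\cF}_{\min}$ be the pointwise supremum and infimum
of the channels in $\cF$. Define $A_g^+(t)$ and $A_g^*(t)$ by replacing
$P^t$ in $A_g(t)$ with $(P^{\cF}_{\max})^t$ and with
$P^{\cF}_{\max}(P^{\cF}_{\min})^{t-1}$, respectively. Terms with
$P^{\cF}_{\max}=0$ are omitted.

\begin{theorem}\label{thm:classes}
Suppose that each class occurring in $\cR$ has $P^{\cF}_{\min}>0$ wherever
$P^{\cF}_{\max}>0$. In \eqref{eq:Em} and \eqref{eq:Ei}, replace $A_g$ by
$A_g^*$, and replace $A_{\tilde g}$ and $A_{g'}$ by $A_{\tilde g}^+$ and
$A_{g'}^+$. Then there is a decoder for which \eqref{eq:Pe} and
\eqref{eq:Pc} hold, whichever member of the class is in force.
\end{theorem}

The proof is in Appendix~\ref{app:classes}. These are the exponents of
\cite[Theorem~2]{WL2}, and the positivity assumption only prevents a
division by zero in them. The sum is again necessary, since classes with one
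member give back the setting of Theorem~\ref{thm:sharp}.

\section{Decoding for an Individual User}

The application in \cite[Section~III]{WL2} carries over with the corrected
bound. Suppose that the channel $P$ is known and that only the message of
user $1$ is wanted. The region $\cR$ is now a set of rate vectors, and errors
are defined with $(w_1,r_1)$ in place of $(\bw,\br)$. Partition $\cR$ into
sets $\cR_D$, indexed by the user sets $D$ that contain $1$.

A decoder that ignores the codebooks outside $D$ sees the memoryless channel
\[
P_{\br_{\bar D}}(y|\bx_D)=\sum_{\bx_{\bar D}}\prod_{k\notin D}
P_{X|r_k}(x_k)\,P(y|\bx).
\]
This is a compound channel for the users in $D$, and its states are the full
rate vectors. Let $B_D$ be the largest right-hand side of \eqref{eq:Pe} and
\eqref{eq:Pc} for this channel and the region $\cR_D$.

\begin{corollary}
For every such partition, there is a decoder for user $1$ with
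$P_{es}\le\sum_{D\ni1}B_D$.
\end{corollary}

\begin{IEEEproof}
Run the decoder of Theorem~\ref{thm:main} for each $D$. If at least one of
them decodes, and all that decode agree on user $1$, output their common
estimate. Otherwise report a collision. Outside an event of probability at
most $\sum_D B_D$, every decoder is either correct or reports a collision,
and any decoder with $\br\in\cR_D$ is correct. The combined receiver then
makes no error.
\end{IEEEproof}

\section{Conclusions}

A threshold with two possible values gives both exponents of Wang and Luo
without any threshold optimization. The finite-length bound holds once the
decoding error term is summed over the excluded states. With $J\ge2$
excluded states, the bound as originally printed can fail by a factor
approaching $J$, and never by more.

\appendix

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

Fix $S$ and $z=(\bx_S^N,y^N)$. For a state $g=(\br,P)$, draw fresh codewords
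$\bX_{\bar S}^N$ at the rates of $g$, and put
\[
L_g=P^N(y^N|\bx_S^N,\bX_{\bar S}^N),\qquad Q_g=\E L_g,\qquad m_g=e^{NR_g}.
\]
Expectations and probabilities involving $L_g$ are over the fresh codewords
only, so they are functions of $z$. Write $\langle f\rangle_N$ for $f(z)$
summed over $y^N$ and averaged over the random codewords $\bx_S^N$. Since
$\E L_g^t$ is the product of $A_g(t)$ over the $N$ letters of $z$, states
$g,h$ that agree on $\br_S$ satisfy
\begin{equation}\label{eq:product}
\big\langle(\E L_g^t)^\alpha(\E L_h^v)^\beta\big\rangle_N
=\big\langle A_g(t)^\alpha A_h(v)^\beta\big\rangle^N .
\end{equation}

\emph{The decoder.} For $g\in\cR$ and $g'\in\cC_S(g)$, define
\[
\Delta=\E\min\{L_g,\,m_gQ_{g'}\},\qquad
T=T_{S,g,g'}(z)=
\begin{cases}
m_gQ_{g'}&\text{if }\Delta\le Q_{g'},\\
0&\text{otherwise.}
\end{cases}
\]
A \emph{candidate} is a pair $(\bw,g)$ with $g\in\cR$. Its likelihood is the
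probability of the received word given its codewords and its channel. It
\emph{passes the test} $(S,g')$ if its likelihood is at least
$T_{S,g,g'}(z)$, where $z$ consists of its own codewords on $S$ and the
received word. Among the candidates that pass all their tests, the decoder
selects one of largest likelihood and outputs its messages and rates. If
there is none, it reports a collision.

\emph{The error events.} Call a candidate an \emph{$S$-rival} if the users
whose pairs $(w_k,r_k)$ it gets right are exactly those in $S$. Every wrong
output comes from an $S$-rival for some proper $S$. A state $h$ has at most
$m_h$ such rivals. The codewords of an $S$-rival on $S$ are the transmitted
ones. Its other codewords are independent of the transmitted codewords and
of the received word. Given the latter two, its likelihood is therefore
distributed as $L_h$. By the union bound, the conditional probability that
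some $S$-rival in state $h$ has likelihood at least $t$ is at most
\[
u_h(t)=\min\{1,\ m_h\Pr(L_h\ge t)\}.
\]

In a state $g\in\cR$, an error requires that the true candidate fail a test
$(S,g')$, or that an $S$-rival in a state $\tilde g\in\cR_S(g)$ be at least
as likely as the true candidate. In an excluded state $g'$, an error
requires that an $S$-rival in a state $g\in\cR_S(g')$ pass the test
$(S,g')$. The probabilities of these three events are at most, respectively,
\begin{equation}\label{eq:three}
P_t=\big\langle\E[L_g\one\{L_g<T\}]\big\rangle_N,\quad
P_m=\big\langle\E[L_g\,u_{\tilde g}(L_g)]\big\rangle_N,\quad
P_i=\big\langle Q_{g'}\,u_g(T)\big\rangle_N .
\end{equation}
So \eqref{eq:Pe} and \eqref{eq:Pc} follow from the union bound once we show
that
\[
P_m\le e^{-NE_m(S,g,\tilde g)}\qquad\text{and}\qquad
P_t+P_i\le e^{-NE_i(S,g,g')} .
\]
Both steps use the inequality $\min\{b,c\}\le b^{1-\theta}c^\theta$ for
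$b,c\ge0$ and $0<\theta\le1$.

{\bf Step I:} Bounding $P_m$.

Let $0<\rho,s\le1$. For $t>0$, Markov's inequality gives
$u_{\tilde g}(t)\le\big(m_{\tilde g}\,t^{-s/\rho}\,
\E L_{\tilde g}^{s/\rho}\big)^\rho$. Outcomes with $L_g=0$ contribute
nothing to $P_m$, so
\[
P_m\le m_{\tilde g}^{\rho}\,
\big\langle\E L_g^{1-s}\,(\E L_{\tilde g}^{s/\rho})^\rho\big\rangle_N .
\]
Apply \eqref{eq:product} and take the infimum over $\rho$ and $s$.

{\bf Step II:} Bounding $P_t+P_i$.

Fix $z$ and write $L=L_g$, $m=m_g$ and $Q=Q_{g'}$. We claim that
\begin{equation}\label{eq:key}
\E[L\one\{L<T\}]+Q\,u_g(T)\le\min\{Q,\Delta\}.
\end{equation}
If $\Delta>Q$, then $T=0$ and the left side is at most $Q$. Otherwise $T=mQ$
and the left side is at most $\E[L\one\{L<mQ\}]+mQ\Pr(L\ge mQ)=\Delta$. This
proves \eqref{eq:key}.

Let $\rho,s>0$ with $s+\rho\le1$, and put $a=s/(s+\rho)$. Then
$\Delta\le(mQ)^{1-a}\,\E L^a$, and hence
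\begin{equation}\label{eq:gm}
\min\{Q,\Delta\}\le Q^{1-s-\rho}\Delta^{s+\rho}
\le m^\rho\,(\E L^a)^{s+\rho}\,Q^{1-s}.
\end{equation}
Apply $\langle\cdot\rangle_N$ to \eqref{eq:key} and \eqref{eq:gm}, use
\eqref{eq:product}, and take the infimum over $\rho$ and $s$. This completes
the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}

Put $q=8J$, so that $\varepsilon=1/(qJ)$. The only rate is $r=\log2$. The
input alphabet is $\{0,1,\dots,(q-1)^2\}$, with distribution
\[
\pi(0)=\frac1q,\qquad \pi(x)=\frac1{q(q-1)}\quad(x\ne0).
\]
Thus $\sum_x\pi(x)^2=2/q^2$. An output is a pair $(x,j)$ with $1\le j\le J$.
Channel $P_0$ outputs its input together with an independent uniform label
$j$. For $1\le j\le J$, channel $P_j$ outputs $(0,j)$ whatever the input.
Write $g_j=(r,P_j)$ and let $\cR=\{g_0\}$. The mutual information of $P_0$
is the entropy of $\pi$, which is at least $\log q>r$.

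{\bf Step I:} Evaluating the bounds.

Only $S=\emptyset$ occurs. Taking $\rho=1$ and $s=1/2$ in \eqref{eq:Em}
gives
\[
e^{-E_m(\emptyset,g_0,g_0)}\le2\sum_x\pi(x)^2=\frac4{q^2}
=\frac\varepsilon2 .
\]
In \eqref{eq:Ei} with $g'=g_j$, only the output $(0,j)$ contributes. Taking
$s=1-\rho$ and letting $\rho\downarrow0$ gives
\[
e^{-E_i(\emptyset,g_0,g_j)}\le
\lim_{\rho\downarrow0}2^\rho q^{-1}J^{-(1-\rho)}=\varepsilon .
\]
Hence $B_0\le(1+2^{-N})\varepsilon^N$, and Theorem~\ref{thm:main} gives
$P_{es}^*\le(J+2^{-N})\varepsilon^N$.

{\bf Step II:} A lower bound for every decoder.

Let $Z$ be the event that the codeword of message $2$ is all zero, so that
$\Pr(Z)=q^{-N}$. Let $y_j^N$ be the word whose letters all equal $(0,j)$.
Fix any decoder, possibly randomized. Let $a_j$ be the probability that it
outputs message $2$ when it is shown $y_j^N$ and a codebook drawn
conditionally on $Z$.

If message $1$ is sent over $P_j$, then $y_j^N$ is received and the output
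$2$ is wrong. Therefore $P_{es}\ge q^{-N}a_j$. If message $2$ is sent over
$P_0$ and $Z$ occurs, then each $y_j^N$ is received with probability
$J^{-N}$, independently of the rest of the codebook. Therefore
\[
P_{es}\ge\sum_{j=1}^Jq^{-N}J^{-N}(1-a_j)
\ge J\varepsilon^N-J^{1-N}P_{es},
\]
which is the stated lower bound.

For $J,N\ge2$ we have $(1+J^{1-N})(1+2^{-N})\le15/8<J$, so $P_{es}^*>B_0$.
The same estimates give $\liminf_N P_{es}^*/B_0\ge J$, and
Corollary~\ref{cor:printed} gives $P_{es}^*/B_0\le J$.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:classes}}
\label{app:classes}

We follow Appendix~\ref{app:main}, computing the likelihoods of candidates,
and $L_g$, with $P^{\cF}_{\min}$. Let $U_g\ge L_g$ be the corresponding
product of $P^{\cF}_{\max}$, evaluated at the same fresh codewords. In the
definition of $T$, use
\[
Q_{g'}=\E U_{g'},\qquad
\Delta=\E\Big[\frac{U_g}{L_g}\min\{L_g,\,m_gQ_{g'}\}\Big].
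\]
For $g\in\cR$, the assumption gives $L_g>0$ whenever $U_g>0$. Outcomes with
$U_g=0$ contribute zero to $\Delta$ and to the moments below.

The actual channel probability is at most $U_g$. So, for every channel in
the class, the three error events have probabilities at most
\[
P_t=\big\langle\E[U_g\one\{L_g<T\}]\big\rangle_N,\quad
P_m=\big\langle\E[U_g\,u_{\tilde g}(L_g)]\big\rangle_N,\quad
P_i=\big\langle Q_{g'}\,u_g(T)\big\rangle_N .
\]
Step~I, together with $L_{\tilde g}\le U_{\tilde g}$, gives
\[
P_m\le m_{\tilde g}^\rho\,\big\langle\E[U_gL_g^{-s}]\,
(\E U_{\tilde g}^{s/\rho})^\rho\big\rangle_N .
\]
In Step~II, write $U=U_g$. Since $U\ge L$, we have
$\E[U\one\{L<mQ\}]+mQ\Pr(L\ge mQ)\le\Delta$. Thus \eqref{eq:key} holds with
$\E[U\one\{L<T\}]$ as its first term. Also
$\Delta\le(mQ)^{1-a}\,\E[UL^{a-1}]$, so \eqref{eq:gm} gives
\[
P_t+P_i\le m_g^\rho\,\big\langle(\E[U_gL_g^{a-1}])^{s+\rho}\,
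(\E U_{g'})^{1-s}\big\rangle_N .
\]
Finally, $\E[U_gL_g^{t-1}]$ and $\E U_g^t$ are the products of $A_g^*(t)$
and $A_g^+(t)$, respectively, over the letters of $z$. Both bounds therefore
factor as in \eqref{eq:product}. Taking the infimum over $\rho$ and $s$ and
applying the same union bound proves the theorem. \hfill$\blacksquare$

\end{document}
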